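# Near-Optimal Euclidean Distances between Data Sets Based on Reweighted Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how faithfully data sets can be compared when each is summarised on its own. Given $N$ bounded features, we construct a Euclidean distance from reweighted means and covariance matrices. It can be evaluated to any inverse-polynomial accuracy in polynomial time. It never exceeds total variation, and its sampling error with $M$ points is at most $M^{-1/2}$. Suppose that the log-ratio of two distributions is an affine function of the features, with coefficients of norm at most $W$. We prove that the distance is then at least their total variation distance divided by $N\log W$, up to further logarithmic factors. The factor $N$ is optimal up to logarithms, already for $W=N^{O(\log N)}$, among Euclidean distances that see only the feature vectors and have the same sampling error. For itemset features the guarantee covers all pairs of maximum entropy distributions, with a loss of about $N^2$. In contrast, every metric that is bounded by total variation and depends only on polynomially many ordinary frequencies loses an exponential factor.

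## 1. Introduction

Suppose that many data sets are to be compared through $N$ features. We would like to summarise each data set once and to compute all distances from the summaries. Tatti (2007) required such a distance to be a metric, to be small for samples from a common source, and to be fast to evaluate. His Constrained Minimum (CM) distance, a Mahalanobis distance between feature averages, was designed to meet these requirements. It is also *Euclidean*, meaning that it is the distance between images of the data sets in a Hilbert space. This property makes averaging, $k$-means and kernel methods available.

These requirements do not guarantee that different sources are far apart. Tatti discusses two alternatives that adapt to the sources. The first is the divergence between fitted maximum entropy distributions, which is intractable and is not a metric. The second is a Mahalanobis distance with a covariance matrix estimated from the data, which is not a metric either. We ask whether a fast Euclidean distance can track the statistical distance between the underlying models, and how closely.

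A single feature shows the difficulty. Let $\eta$ be small. Under $p$, the feature equals $-1$ with probability $\eta$. Otherwise it equals $-\eta^2$ or $\eta^2$, with odds $3:1$. Obtain $q$ by multiplying the probability of each value $s$ by $3^{s/\eta^2}$ and normalising. This reverses the odds and almost removes the value $-1$, so the total variation distance tends to $1/2$ as $\eta\to0$. Yet the difference of the means tends to zero, even after division by the pooled standard deviation. A rare value has set the scale. With many features this can happen in an unknown linear combination of them.

We introduce the *Reweighted Moment (RM) distance*, which finds the relevant scales in all directions at once. Our results are as follows.

1. The RM distance is Euclidean, is bounded by total variation, and has sampling error at most $M^{-1/2}$ for every source. Evaluating it requires no sums over the sample space.
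2. Consider two members of an exponential family with bounded features and an arbitrary, unknown base measure. If their total variation distance is $\varepsilon$ and their parameters differ by at most $W$, their RM distance is at least roughly $\varepsilon/(N\log W)$ (Theorem 4).
3. The factor $N$ is unavoidable, up to logarithms, for Euclidean distances that see only the feature vectors and have this sampling error. When $W=N^{O(\log N)}$, Euclidean comparison takes $N^{2\pm o(1)}$ points, whereas unrestricted comparison takes $O(N)$ points (Theorem 6).
4. For itemsets no bound on the parameters is needed, if we accept a loss of about $N^2$ (Theorem 8). No metric that is bounded by total variation and based on polynomially many ordinary frequencies has a polynomial guarantee of this kind (Theorem 10).

Section 2 defines the distance and states the upper and lower bounds. Section 3 treats binary data. Earlier work is discussed in Section 4 and open questions in Section 5. The proofs are in the Appendix.

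## 2. The Reweighted Moment Distance

We first define the distance and bound its evaluation time. We then give its properties and show that its dependence on $N$ is nearly optimal.

### 2.1 The Definition

Let $\Omega$ be a finite sample space and let $S:\Omega\to\mathbb R^N$ be a feature function, scaled so that $\|S(\omega)\|\le1$. Put
$$n=N+1,\qquad x=x(\omega)=(1,S(\omega))/\sqrt2 ,$$
so that $\|x\|\le 1$. We identify a data set with its empirical distribution. The total variation distance is $d_{TV}(p,q)=\frac12\sum_\omega|p(\omega)-q(\omega)|$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

For positive definite $n\times n$ matrices $Q$ and $Q'$, define
$$\rho_Q=\sqrt{1+x^TQ^{-1}x},\qquad u_Q=\frac{Q^{-1/2}x}{\rho_Q},\qquad \delta(Q,Q')=\big\|\log(Q^{-1/2}Q'Q^{-1/2})\big\|_F .$$
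Thus $u_Q$ is the feature vector, whitened by $Q$ and then shrunk into the unit ball.

A *level* is a pair $(t,\Lambda)$ with $0<t\le1/16$ and $\Lambda\ge\log(1/t)$. We set $\lambda=t/\Lambda$, so that $\lambda\le t$. Given a level and a distribution $p$, consider
$$G_p(Q)=\mathrm E_p\log(1+x^TQ^{-1}x)+\frac\lambda2\,\delta(Q,e^{-\Lambda}I)^2. \tag{1}$$

**Lemma 1.** *The function $G_p$ has a unique minimiser $Q=Q_p$, and the following hold.*

1. $\mathrm E_p[u_Qu_Q^T]\preceq2tI$.
2. $p(x^TQ^{-1}x>1)\le4nt$.
3. *If $w^TQw\ge2e^{-\Lambda/2}\|w\|^2$, then $\mathrm E_p[(w^Tx)^2/\rho_Q^2]\ge\frac t4\,w^TQw$.*

The second statement says that the ellipsoid of $Q$ contains most of the data when $t\ll 1/n$. The third says that the data fill out the ellipsoid in every direction in which it is not extremely thin.

The *summary* of $p$ at this level is the Gaussian distribution
$$\Gamma_p=\mathcal N(z_p,Q_p),\qquad z_p=t^{-1}\,\mathrm E_p[x/\rho_{Q_p}].$$
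We compare summaries by the Hellinger distance $h(\Gamma,\Gamma')=\|\sqrt\Gamma-\sqrt{\Gamma'}\|_{L_2}/\sqrt2$. For $\mathcal N(z,Q)$ and $\mathcal N(z',Q')$ it is given by $h^2=1-e^{-b}$, where
$$b=\frac18(z-z')^T\bar Q^{-1}(z-z')+\frac12\log\frac{\det\bar Q}{\sqrt{\det Q\det Q'}},\qquad \bar Q=\frac{Q+Q'}2. \tag{2}$$

To avoid tuning parameters we combine the levels
$$t_j=\frac{2^{-j}}{4n},\qquad \Lambda_{jk}=2^k+\log\frac1{t_j},\qquad \lambda_{jk}=\frac{t_j}{\Lambda_{jk}},\qquad j,k\ge1 .$$
Let $h_{jk}$ be the Hellinger distance between the summaries of $p$ and $q$ at level $(t_j,\Lambda_{jk})$. The *RM distance* is
$$d_{RM}(p,q)=\frac1{25}\Bigg[\sum_{j,k\ge1}\Big(\frac{\lambda_{jk}h_{jk}}{jk}\Big)^2\Bigg]^{1/2}. \tag{3}$$
It depends only on the distributions of the feature vector under $p$ and $q$.

In the next theorem we count operations on real numbers and charge $O(N^3)$ for a symmetric eigendecomposition.

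**Theorem 2.** *Let $0<\eta<1/2$. From a data set of $M$ points one can compute $O(N^2\log^2(1/\eta))$ summary values in*
$$O\big((MN^2+N^3)\,\eta^{-1}\log^3(1/\eta)\big)$$
*operations. From the values for two data sets one obtains their RM distance, with additive error at most $\eta$, in $O(N^3\log^2(1/\eta))$ operations. The computed distance is itself Euclidean.*

### 2.2 Properties

The first properties need no assumption on the sources.

**Theorem 3.** *The RM distance is a Euclidean pseudometric, and $d_{RM}(p,q)\le d_{TV}(p,q)$ for all $p$ and $q$. If $D$ consists of $M$ independent points from $p$, then $\mathrm E\,d_{RM}(D,p)^2\le1/M$.*

We call $q$ a *tilt* of $p$ if $q(\omega)=e^{w^Tx(\omega)}p(\omega)$ for some $w$. We call it a *$W$-tilt* if we can take $\|w\|\le W$. Any two members of an exponential family with sufficient statistic $S$ are tilts of each other. Our main result reverses the inequality of Theorem 3 for such pairs.

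**Theorem 4.** *Let $q$ be a $W$-tilt of $p$, where $W\ge1$, and let $\varepsilon=d_{TV}(p,q)>0$. With $L=\log(4NW/\varepsilon)$ we have*
$$d_{RM}(p,q)\ \ge\ \frac{c\,\varepsilon}{N\,L\,\log L\,\log^{3/2}(2/\varepsilon)}. \tag{4}$$

Nothing is assumed about $p$, and the distance does not depend on $W$ or $\varepsilon$. The theorem transfers directly to data sets.

**Corollary 5.** *Let $\Delta$ be the right side of Eq. 4. Let $D_1$ and $D_2$ be samples from $p$ and $q$, each with at least $1000/\Delta^2$ independent points. Suppose that either $p=q$, or $q$ is a $W$-tilt of $p$ with $d_{TV}(p,q)\ge\varepsilon$. With probability at least $0.95$, comparing $d_{RM}(D_1,D_2)$ with $\Delta/2$ identifies the correct case. This remains true after arbitrary changes to a fraction smaller than $\Delta/20$ of each data set.*

### 2.3 Optimality of the RM Distance

For constant $\varepsilon$, Corollary 5 uses about $N^2$ points. Far fewer suffice if the distance need not be Euclidean. The largest discrepancy $|p(H)-q(H)|$ over halfspaces $H$ of the feature space equals $d_{TV}$ on tilts. It can be estimated with error $O(\sqrt{N/M})$ (Devroye and Lugosi, 2001).

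We now show that the quadratic cost cannot be avoided. We regard a data set as a multiset of feature vectors in the unit ball of $\mathbb R^N$. We allow any map from such data sets to a Hilbert space, whether or not it is continuous or computable.

**Theorem 6.** *Let $N$ be sufficiently large and let $M\le N^2$. Let $\Phi$ map data sets of $M$ points in the unit ball of $\mathbb R^N$ to a Hilbert space. Assume that*
$$\mathrm E\|\Phi(D)-\Phi(D')\|^2\le\nu^2$$
*whenever $D$ and $D'$ are independent samples from the same finitely supported distribution. Then there are a finitely supported $p$ with rational probabilities and an $N^{C\log N}$-tilt $q$ of $p$, with $d_{TV}(p,q)\ge1/2$, whose independent samples $D_p$ and $D_q$ satisfy*
$$\|\mathrm E\Phi(D_p)-\mathrm E\Phi(D_q)\|\le C\nu\sqrt M\,\frac{\log^{3/2}N}{N}, \tag{5}$$
$$\mathrm E\|\Phi(D_p)-\Phi(D_q)\|^2\le\nu^2\Big(1+\frac{CM\log^3N}{N^2}\Big). \tag{6}$$

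So if $M$ is much smaller than $N^2/\log^3N$, two very different sources give essentially no more than the worst-case sampling noise.

**Corollary 7.** *Let $N$ be sufficiently large. Let $d$ be a Euclidean pseudometric on the finitely supported distributions in the unit ball of $\mathbb R^N$, with $\mathrm E\,d(D,p)^2\le1/M$ for all $p$ and all sample sizes $M$. Then some $p$ has an $N^{C\log N}$-tilt $q$ with*
$$d_{TV}(p,q)\ge\tfrac12\qquad\text{and}\qquad d(p,q)\le C\log^{3/2}N/N .$$

For every such pair, Theorem 4 gives $d_{RM}(p,q)\ge c/(N\log^2N\log\log N)$. The two bounds agree up to logarithmic factors.

The hard pairs can be realised as maximum entropy distributions. Since $p$ has rational probabilities, it is the law of a feature function under the uniform distribution on some finite $\Omega$. The uniform distribution and its tilts each maximise entropy for their own feature averages. The lower bound does rely on the assumption that the distance is not given this $\Omega$.

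## 3. The RM Distance and Binary Data Sets

For itemset features we can remove the bound on the parameters. We also give a guarantee that involves no model, and we show that ordinary frequencies cannot replace our summaries.

### 3.1 The RM Distance and Itemsets

An itemset feature takes the values $0$ and $1$. More generally, assume in this subsection that the features are integers in $[-B,B]$, where $B\ge1$. We divide them by $B\sqrt N$ before applying Eq. 3.

A *maximum entropy distribution* maximises entropy on $\Omega$ among the distributions with given feature averages. It may have zero probabilities.

**Theorem 8.** *For integer features, Eq. 4 holds with*
$$L=N\log(4NB)+\log(1/\varepsilon)$$
*whenever $q$ is a tilt of $p$. It also holds whenever $p$ and $q$ are both maximum entropy distributions.*

**Example 1.** Let $\Omega=\{0,1\}^K$ and take all itemsets with at most two items. The maximum entropy distributions are the Ising models and their limits. The two models may have different graphs and interactions of any strength. If their total variation distance is at least a fixed constant, their RM distance is at least of order $1/(K^4\log^2K)$. Neither model is ever fitted.

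For arbitrary $p$ and $q$, let $\tau(p,q)$ be the least mass that must be deleted from each to make their frequencies equal. Formally, it is the least $\tau$ for which there are measures $0\le a\le p$ and $0\le b\le q$, both of mass $1-\tau$, with $\sum a(\omega)S(\omega)=\sum b(\omega)S(\omega)$.

**Theorem 9.** *For integer features and any $p,q$ with $\tau=\tau(p,q)>0$,*
$$d_{RM}(p,q)\ge\frac{c\,\tau^2}{N\,L\,\log L\,\log(2/\tau)},\qquad L=N\log(4NB)+\log(1/\tau).$$

Thus two data sets with a sufficiently small RM distance have CM distance exactly zero after a small fractional deletion.

### 3.2 Distances Based on Ordinary Frequencies

One might try to obtain Theorem 8 by averaging a better set of features. The next theorem rules this out. The condition $d\le d_{TV}$ fixes the scale of the distance.

**Theorem 10.** *Let $d\le d_{TV}$ be a pseudometric on the distributions on $\{0,1\}^K$. In each case below there are maximum entropy distributions $p$ and $q$ for the itemsets of size at most two, with disjoint supports, that satisfy the stated bound.*

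1. *If $d(p,q)=\|\mathrm E_p\phi-\mathrm E_q\phi\|$ for a function $\phi$ with values in a Hilbert space, the bound is $d(p,q)\le CK2^{-K/4}$.*
2. *If there is a function $\phi$ with values in $\mathbb R^m$ such that $d$ vanishes on all pairs with equal means of $\phi$, the bound is $d(p,q)\le C\sqrt m\,K2^{-K/4}$.*

The first case includes the suitably scaled CM distance with any number of features of any kind. The second allows an arbitrary nonlinear comparison of $m$ frequencies.

## 4. Related Work

Stolte et al. (2024) survey distances between data sets. Table 1 compares the guarantees most relevant here.

| Distance | Euclidean | Evaluation | Lower bound on $W$-tilts |
|---|---|---|---|
| $L_2$ distance between frequencies | yes | polynomial | $c\varepsilon^2/W$ |
| Halfspace discrepancy | no | NP-hard | $\varepsilon$ |
| RM distance | yes | polynomial | about $\varepsilon/(N\log W)$ |

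*Table 1: Guarantees for pairs with total variation distance $\varepsilon$, when $\|S\|\le1$.*

### 4.1 Distances between Averages

The CM distance and the maximum mean discrepancy (Gretton et al., 2012) compare averages in a fixed Hilbert norm. For a tilt, the symmetrised Kullback–Leibler divergence equals $w^T(\mathrm E_qx-\mathrm E_px)$. With Pinsker's inequality this gives the first row of Table 1, which can be better than Eq. 4 when $W$ is small.

Daskalakis et al. (2018) use this identity to test general Ising models, with sample sizes polynomial in the interaction strength. Straszak and Vishnoi (2019) prove that maximum entropy distributions are stable in their frequencies when the marginal polytope has facets with polynomially bounded coefficients. Theorem 8 needs neither condition.

### 4.2 Methods That Adapt to the Data

Harchaoui et al. (2007) normalise a kernel statistic by a pooled covariance. Tao et al. (2024) estimate total variation, including within exponential families, by training a classifier on the two samples. Both methods treat each pair separately and do not embed individual data sets. Bhattacharyya et al. (2020) approximate total variation for several classes of models by first learning the models. The halfspace discrepancy is a metric, but evaluating it contains the densest hemisphere problem (Johnson and Preparata, 1978).

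### 4.3 Sources of the Techniques

The minimiser of Eq. 1 is a regularised version of the scatter estimator of Maronna (1976). Geodesic convexity and penalties for such estimators were developed by Wiesel (2012) and by Dümbgen and Tyler (2016). Obtaining stability from strong convexity is standard (Bousquet and Elisseeff, 2002). Kondor and Jebara (2003) compare sets of vectors through the affinity of fitted Gaussians. Rescaling data to create a margin goes back to Blum et al. (1998), Forster (2002), and Dunagan and Vempala (2004). Our contribution is the choice of scales and of the reweighted mean, and the resulting comparison with total variation.

The proof of Theorem 6 combines two known ideas. One is a bound on the total information carried by a statistic, as in Barnes et al. (2020). The other is the collapse of central directions when a nilpotent group is mapped to a Hilbert space, as in Austin et al. (2013). The random large weights in Theorem 10 follow the discrepancy arguments of Goldmann et al. (1992).

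## 5. Conclusions and Discussion

A distance can adapt its covariance matrix to each data set and still be Euclidean and computable in polynomial time. On exponential families with bounded features and quasi-polynomial parameters, the RM distance loses a factor of about $N$ against total variation. This is the best possible, up to logarithms, for a Euclidean distance with the same sampling error that sees only feature vectors.

For itemsets with unrestricted parameters our loss is about $N^2$, and we do not know whether this is optimal. The lower bound does not cover distances tailored to one known sample space. Unlike the CM distance, the RM distance is not invariant under general affine changes of the features. Our results are worst-case guarantees, and we have not tested the distance empirically.

## Appendix A.

### A.1 Proof of Lemma 1

We use the standard geometry of positive definite matrices (Bhatia, 2007; Skovgaard, 1984). They form a complete, simply connected Riemannian manifold with distance $\delta$ and sectional curvature in $[-1,0]$. Its geodesics are $Q(s)=Q^{1/2}e^{sH}Q^{1/2}$ with $H$ symmetric, and they have speed $\|H\|_F$. For any fixed $Q_0$, the Hessian comparison theorem (Petersen, 2016) gives
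$$\|H\|_F^2\ \le\ \frac{d^2}{ds^2}\,\frac12\delta(Q(s),Q_0)^2\ \le\ \big(1+\delta(Q(s),Q_0)\big)\|H\|_F^2. \tag{7}$$

Along a geodesic, $\log(1+x^TQ(s)^{-1}x)$ has the form $\log(1+\sum_ic_ie^{-sh_i})$, where $c_i\ge0$ and the $h_i$ are the eigenvalues of $H$. Its second derivative is the variance of a random variable with values among $0,h_1,\dots,h_n$. It therefore lies in $[0,\|H\|_F^2]$.

Hence $G_p$ is $\lambda$-strongly convex along geodesics. It is also coercive, so it has a unique minimiser. Its derivative along $Q(s)$ at $s=0$ is $\operatorname{tr}(H\nabla G_p(Q))$, where
$$\nabla G_p(Q)=\lambda(\Lambda I+\log Q)-\mathrm E_p[u_Qu_Q^T]. \tag{8}$$

Let $Q=Q_p$, so that Eq. 8 vanishes. If $v$ is a unit eigenvector of $Q$ with eigenvalue $a$, then
$$\lambda(\Lambda+\log a)=\mathrm E_p(v^Tu_Q)^2\le1/a .$$
If $a>1/t$, the left side exceeds $t$ and the right side is below $t$. So $a\le1/t$, and the left side is at most $2\lambda\Lambda=2t$. This proves the first statement.

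The second follows from Markov's inequality, since $\mathrm E_p\|u_Q\|^2\le2nt$ and $x^TQ^{-1}x>1$ implies $\|u_Q\|^2>1/2$.

For the third, write $w$ in an eigenbasis of $Q$, with eigenvalues $a_i$. Then
$$\mathrm E_p\frac{(w^Tx)^2}{\rho_Q^2}=\sum_iw_i^2a_i\,\lambda(\Lambda+\log a_i).$$
All terms are nonnegative. Keeping those with $a_i\ge e^{-\Lambda/2}$ gives at least
$$\frac t2\big(w^TQw-e^{-\Lambda/2}\|w\|^2\big)\ge\frac t4w^TQw. \qquad\blacksquare$$

### A.2 Comparing Two Summaries

Consider the Gaussians $\mathcal N(z,Q)$ and $\mathcal N(z',Q')$. Put $r=\delta(Q,Q')$ and $\zeta=\|Q^{-1/2}(z-z')\|$. We claim that
$$c\min(1,r+\zeta)\le h\le\zeta/2+r/4. \tag{9}$$
Let $e^{\ell_i}$ be the eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$, so that $r^2=\sum_i\ell_i^2$. The second term of Eq. 2 equals $\frac12\sum_i\log\cosh(\ell_i/2)$. It lies between $c\min(1,r^2)$ and $r^2/16$. The first term is at most $\zeta^2/4$, since $\bar Q\succeq Q/2$. When $r\le1$ it is at least $\zeta^2/(8e)$, since $\bar Q\preceq eQ$. Eq. 9 now follows from $h^2=1-e^{-b}$.

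Fix a level. The next lemma shows that a change of weights has little effect on the mean. The factor $t$ in it is what leads to a loss linear in $N$.

**Lemma 11.** *Let $Q'=Q_q$, and let $Q$ be any positive definite matrix with $r=\delta(Q,Q')\le1$. Then*
$$\big\|Q^{-1/2}\,\mathrm E_q[x/\rho_{Q'}-x/\rho_Q]\big\|\le16tr .$$

*Proof.* Write $u'=u_{Q'}$ and $J=Q'^{1/2}Q^{-1}Q'^{1/2}-I$. The eigenvalues of $J$ are $e^{-\ell_i}-1$, so $\|J\|_F\le2r$. Moreover,
$$\rho_Q^2/\rho_{Q'}^2=1+u'^TJu'\ge e^{-1}.$$
For $1+y\ge e^{-1}$ we have $|1-(1+y)^{-1/2}|\le2|y|$. Hence $|1-\rho_{Q'}/\rho_Q|\le2\|Ju'\|$.

For a unit vector $v$, the Cauchy–Schwarz inequality and Lemma 1(1) give
$$\big|\mathrm E_q[(v^Tu')(1-\rho_{Q'}/\rho_Q)]\big|\le2\sqrt{2t}\,\sqrt{2t}\,\|J\|_F\le8tr .$$
This is the required bound with $Q'^{-1/2}$ in place of $Q^{-1/2}$ and $8$ in place of $16$. Changing back to $Q^{-1/2}$ costs a factor of at most $e^{1/2}<2$. $\blacksquare$

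**Lemma 12.** *Let $u=u_{Q_p}$, and put*
$$\alpha=\|\mathrm E_p[uu^T]-\mathrm E_q[uu^T]\|_F,\qquad\beta=\|\mathrm E_pu-\mathrm E_qu\|.$$
*Then*
$$c\min(1,\beta/t)\le h(\Gamma_p,\Gamma_q)\le(9\alpha+\beta)/\lambda .$$

*Proof.* Take $Q=Q_p$ and $Q'=Q_q$ in Eq. 9. By Eq. 8, $\|\nabla G_q(Q_p)\|_F=\alpha$. Along the unit-speed geodesic from $Q_p$ to $Q_q$, the derivative of $G_q$ starts at no less than $-\alpha$, grows at rate at least $\lambda$, and ends at zero. Therefore $r\le\alpha/\lambda$.

If $r>1$, then $c\le h\le1\le\alpha/\lambda$, and both inequalities hold. If $r\le1$, write
$$t(z_q-z_p)=\big(\mathrm E_q[x/\rho_Q]-\mathrm E_p[x/\rho_Q]\big)+\mathrm E_q[x/\rho_{Q'}-x/\rho_Q].$$
Lemma 11 gives $|\zeta-\beta/t|\le16r$. Both inequalities now follow from Eq. 9 and $\lambda\le t$. $\blacksquare$

### A.3 Proof of Theorem 2

Fix a level and start from $Q=e^{-\Lambda}I$, where $G_p\le\log(1+e^\Lambda)\le2\Lambda$. On the set where $G_p\le2\Lambda$ we have $\lambda\,\delta(Q,e^{-\Lambda}I)\le2\sqrt t\le1/2$. By Section A.1, the second derivative of $G_p$ along a geodesic is at most $2\|H\|_F^2$ on this set.

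Iterate
$$Q\leftarrow Q^{1/2}\exp\big(-\tfrac12\nabla G_p(Q)\big)Q^{1/2}.$$
By the second derivative bound, $G_p$ decreases throughout each step, so the path stays in the set. Each step decreases $G_p$ by at least $\|\nabla G_p(Q)\|_F^2/4$. Strong convexity gives
$$\frac\lambda2\delta(Q,Q_p)^2\le G_p(Q)-G_p(Q_p)\le\frac{\|\nabla G_p(Q)\|_F^2}{2\lambda}.$$
So each step multiplies the gap to the minimum by at most $1-\lambda/2$.

We retain the $O(\log^2(1/\eta))$ levels with $\lambda_{jk}\ge\eta$. These have $\Lambda_{jk}\le1/\eta$. For each of them, $O(\eta^{-1}\log(1/\eta))$ steps achieve $\delta(Q,Q_p)\le\eta$. A step costs $O(MN^2+N^3)$ operations. We store $Q$ and $t^{-1}\mathrm E_p[x/\rho_Q]$. By Lemma 11 and Eq. 9, the stored Gaussian is within Hellinger distance $9\eta$ of $\Gamma_p$.

Since $\sum_{j,k}(jk)^{-2}=(\pi^2/6)^2$, these errors and the omitted levels together change Eq. 3 by less than $\eta$. Each retained term is evaluated by Eq. 2 in $O(N^3)$ operations. The result is a weighted $\ell_2$ sum of Hellinger distances between stored Gaussians, so it is Euclidean. $\blacksquare$

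### A.4 Proofs of the Results in Section 2.2

*Proof of Theorem 3.* Map $p$ to the square roots of the densities of its summaries, weighted as in Eq. 3. This realises $d_{RM}$ in a direct sum of $L_2$ spaces.

Since $\|u\|\le1$, we have $\alpha\le\sqrt2\,d_{TV}$ and $\beta\le2d_{TV}$. Lemma 12 gives $\lambda h\le15d_{TV}$ at every level. Hence $d_{RM}\le\frac{15}{25}\cdot\frac{\pi^2}6\,d_{TV}\le d_{TV}$.

Now let $q$ be the empirical distribution of $D$. The function $u_{Q_p}$ does not depend on $D$. Both $\alpha$ and $\beta$ are thus norms of averages of $M$ independent centred vectors, each with second moment at most one. So $\mathrm E\alpha^2\le1/M$ and $\mathrm E\beta^2\le1/M$, which gives $\mathrm E(\lambda h)^2\le100/M$. Summing in Eq. 3 finishes the proof. $\blacksquare$

For later use we prove Theorem 4 under a weaker hypothesis. Write $[y]=\max(-1,\min(1,y))$. We assume only that $p$ and $q$ have the same support, and that on this support
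$$[\log(q/p)]=[f]\quad\text{for some }f=w^Tx\text{ with }\|w\|\le W. \tag{10}$$

**Lemma 13.** *Assume Eq. 10 and let $0<s\le1$. If a level satisfies $p(|f|\ge s)>4nt$ and $\Lambda\ge2\log(2W^2/s^2)$, then $h(\Gamma_p,\Gamma_q)\ge cs$.*

*Proof.* Put $Q=Q_p$, $\rho=\rho_Q$ and $\sigma=\sqrt{w^TQw}$. By Lemma 1(2), some point has both $|f|\ge s$ and $x^TQ^{-1}x\le1$. The Cauchy–Schwarz inequality gives $\sigma\ge s$. The assumption on $\Lambda$ now lets us apply Lemma 1(3). With $g=|f|/\rho$ it gives $\mathrm E_pg^2\ge t\sigma^2/4$.

We have $|e^y-1|\ge\frac12\min(|y|,1)$ for all $y$. So Eq. 10 implies, at every point,
$$f\,(q-p)\ge\tfrac12|f|\min(|f|,1)\,p .$$
Also, $g\le\min(|f|,\sigma)$ and $s\le\min(1,\sigma)$ imply $\min(|f|,1)\ge gs/\sigma$. Since $f/\rho=(Q^{1/2}w)^Tu_Q$, we obtain
$$\beta\sigma\ \ge\ \sum_\omega\frac f\rho\,(q-p)\ \ge\ \frac s{2\sigma}\mathrm E_pg^2\ \ge\ \frac{st\sigma}8 .$$
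Thus $\beta/t\ge s/8$, and Lemma 12 applies. $\blacksquare$

*Proof of Theorem 4.* Let $Y=\min(|f|,1)$. Eq. 10 gives $\varepsilon=\mathrm E_p(1-q/p)_+\le\mathrm E_pY$.

Let $s_j$ be the largest $s\ge0$ with $p(Y\ge s)>2^{-j}$. Then $p(Y>s_j)\le2^{-j}$. Put $J=\lceil\log_2(4/\varepsilon)\rceil$. At every point,
$$Y\le s_1+\sum_{j=2}^Js_j\mathbf 1_{Y>s_{j-1}}+\mathbf 1_{Y>s_J}.$$
Taking expectations gives $\varepsilon\le2\sum_{j\le J}2^{-j}s_j+\varepsilon/4$. Call $j\le J$ *good* if $s_j\ge\varepsilon/8$. The other indices contribute at most $\varepsilon/4$ to the right side, so
$$\sum_{j\text{ good}}2^{-j}s_j\ge\varepsilon/4 .$$

Let $k$ be the least positive integer with $2^k\ge2\log(128W^2/\varepsilon^2)$. Then $k\le C\log L$, and $\Lambda_{jk}\le CL$ for $j\le J$. Since $4nt_j=2^{-j}$, Lemma 13 gives $h_{jk}\ge cs_j$ for every good $j$. Using $2^{-j}=4n\Lambda_{jk}\lambda_{jk}$ and then the Cauchy–Schwarz inequality,
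$$\varepsilon\ \le\ CNL\sum_{j\le J}\lambda_{jk}h_{jk}\ \le\ CNL\,kJ^{3/2}\,d_{RM}(p,q).$$
This is Eq. 4. $\blacksquare$

*Proof of Corollary 5.* By Theorem 3 and Markov's inequality, both data sets are within $\Delta/5$ of their sources with probability at least $0.95$. The right side of Eq. 4 increases with $\varepsilon$. So the distance between the data sets is at most $2\Delta/5$ in the first case and at least $3\Delta/5$ in the second. Since $d_{RM}\le d_{TV}$, the permitted changes move it by less than $\Delta/10$. $\blacksquare$

### A.5 Proofs of the Results in Section 2.3

We prove Theorem 6 with Gaussian sources, which we discretise at the end. A Gaussian can be sheared in about $N^2$ orthogonal directions, so $\Phi$ must respond weakly to a typical shear. We then write a shift of the mean as a product of a few shears and two tiny shifts.

**The sources.** Put $k=\lceil\log_2N\rceil$, $m=\lfloor N/k\rfloor$ and $T=N^3$. We work in $\mathbb R^{km}\subseteq\mathbb R^N$ and split the coordinates into blocks $I_1,\dots,I_k$ of size $m$. Consider the group of maps $g(\xi)=\mu+A\xi$, where $A$ is block lower triangular with identity matrices as diagonal blocks. Let $\gamma_g$ be the law of $g(\xi)$ for a standard Gaussian vector $\xi$.

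We use two kinds of *moves*:
$$X_{ab}(s):\ \xi\mapsto\xi+s\xi_ae_b\quad(a\in I_i,\ b\in I_{i+1}),\qquad V_a(s):\ \xi\mapsto\xi+se_a .$$
Each is a one-parameter subgroup. Products of maps denote compositions.

Let $R=T^{k+2}$. Define a map $\pi$ with finite range as follows. On the ball of radius $R$, round each coordinate towards zero on a fine grid and divide by $R$. Outside the ball, put $\pi=0$. The mesh depends only on $N$ and is fixed below. Define
$$F(g)=\mathrm E\,\Phi\big(\pi(g\xi^{(1)}),\dots,\pi(g\xi^{(M)})\big),$$
where the $\xi^{(l)}$ are independent standard Gaussian vectors. By assumption, $\Phi$ has variance $\mathrm E\|\Phi-\mathrm E\Phi\|^2\le\nu^2/2$ under every finitely supported source. Put $\kappa=\nu\sqrt M$.

**Derivatives.** Let $\partial_{ab}F(g)$ and $\partial_aF(g)$ be the derivatives of $F(gX_{ab}(s))$ and $F(gV_a(s))$ at $s=0$. The integrand takes finitely many values, so we may differentiate the Gaussian densities under the integral. This gives
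$$\partial_{ab}F(g)=\mathrm E\Big[(\Phi-F(g))\sum_l\xi^{(l)}_a\xi^{(l)}_b\Big],\qquad \partial_aF(g)=\mathrm E\Big[(\Phi-F(g))\sum_l\xi^{(l)}_a\Big].$$
The sums over $l$ belonging to different moves are orthogonal, and each has second moment $M$. Bessel's inequality, applied to each coordinate of $\Phi$, shows that for every $g$,
$$\sum_{i<k}\ \sum_{a\in I_i,\,b\in I_{i+1}}\|\partial_{ab}F(g)\|^2\le\kappa^2,\qquad\|\partial_aF(g)\|\le\kappa. \tag{11}$$

**A nearly invariant random source.** Choose $g$ at random with independent entries. An entry of $A$ with row in $I_j$ and column in $I_i$, where $j>i$, is uniform on $[-T^{j-i},T^{j-i}]$. Each entry of $\mu$ is uniform on $[-T^k,T^k]$.

Let $|s|\le2$. Replacing $g$ by $gX_{ab}(s)$ adds $s$ times column $b$ of $A$ to column $a$. Condition on the other columns. Then each random entry of column $a$ is shifted by at most a fraction $1/T$ of the length of its range. So the law of $g$ changes by at most $N/T$ in total variation. The same bound holds for $gV_a(s)$, which adds $s$ times column $a$ to $\mu$.

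By the triangle inequality, every fixed product $\chi$ of at most $4k$ such moves satisfies
$$d_{TV}\big(\text{law of }g\chi,\ \text{law of }g\big)\le4k/N^2. \tag{12}$$

**A shift made of shears.** Choose $a_i\in I_i$ uniformly, independently of each other and of $g$. Let $X_i=X_{a_ia_{i+1}}(2)$ and $U_j=X_{j-1}\cdots X_1$. Then
$$U_je_{a_1}=\sum_{i\le j}2^{i-1}e_{a_i}.$$
The map $U_jV_{a_1}(r)U_j^{-1}$ is translation by $rU_je_{a_1}$. With $r=2^{2-k}\le4/N$ we therefore have
$$V_{a_k}(2)=U_k\,V_{a_1}(r)\,U_k^{-1}\;U_{k-1}\,V_{a_1}(-r)\,U_{k-1}^{-1}. \tag{13}$$
This product has at most $4k$ moves. Each $X_i$ occurs at most four times, counting inverses.

Let $g'=gV_{a_k}(2)$. Travel from $g$ to $g'$ by appending the moves of Eq. 13 on the right, one at a time, and integrate the derivative of $F$ along each move. Given $a_1,\dots,a_k$, every point on this path is $g\chi$ for a fixed $\chi$ to which Eq. 12 applies. All derivatives have norm at most $\kappa$. So replacing $g\chi$ by $g$ changes the expected norm of a derivative by at most $4k\kappa/N^2$. The shears have total parameter length at most $8k$. Hence
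$$\mathrm E\|F(g')-F(g)\|\le8\sum_{i<k}\mathrm E\|\partial_{a_ia_{i+1}}F(g)\|+2r\kappa+\frac{32k^2\kappa}{N^2}.$$
By Eq. 11, $\sum_i\mathrm E\|\partial_{a_ia_{i+1}}F(g)\|^2\le\kappa^2/m^2$. The sum in the display is thus at most $\sqrt k\,\kappa/m$. We can therefore fix $g$ and $a_k$ so that
$$\|F(g')-F(g)\|\le C\kappa\log^{3/2}N/N. \tag{14}$$

**Discretisation.** The log-ratio of $\gamma_{g'}$ to $\gamma_g$ is the affine function
$$f(y)=2\big(A^{-1}(y-\mu)\big)_{a_k}-2 .$$
Let $P$ be the diagonal matrix with entries $T^j$ on $I_j$. Then $A=P(I+Z)P^{-1}$, where $Z^k=0$ and the entries of $Z$ are at most one in absolute value. So $A^{-1}$ has operator norm at most $(TN)^k$. All coefficients of $f$ are therefore at most $N^{C\log N}$. This bound holds for every possible $g$, so we can fix the mesh in advance such that rounding changes $f$ by at most $N^{-5}$.

By Markov's inequality, $\|\xi\|\le N^3$ with probability at least $1-N^{-5}$. So both $\gamma_g$ and $\gamma_{g'}$ give the ball of radius $R$ at least this probability.

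Let $p$ be the law of $\pi(y)$, where $y$ is drawn from $\gamma_g$ conditioned on the ball. Let $q(z)$ be proportional to $e^{f(Rz)}p(z)$. Then $q$ is an $N^{C\log N}$-tilt of $p$. Moreover, $p$ and $q$ are within $CN^{-5}$, in total variation, of the images of $\gamma_g$ and $\gamma_{g'}$ under $\pi$. A sufficiently small perturbation of $p$, with $q$ defined by the same formula, makes $p$ rational and preserves these estimates.

Under $\gamma_g$ and $\gamma_{g'}$ the function $f$ has laws $\mathcal N(-2,4)$ and $\mathcal N(2,4)$. The probabilities of $f>0$ differ by more than $0.68$. Hence $d_{TV}(p,q)\ge1/2$ for large $N$.

It remains to compare the means of $\Phi$. Suppose that two laws $P_1$ and $P_2$ have total variation distance $\eta\le1/2$, and that $\Phi$ has variance at most $\nu^2$ under both. Let $P_0$ be their normalised common part. The measure $P_i-(1-\eta)P_0$ has mass $\eta$ and is dominated by $P_i$. Integrating $\Phi-\mathrm E_{P_i}\Phi$ against it and using the Cauchy–Schwarz inequality gives
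$$(1-\eta)\,\|\mathrm E_{P_0}\Phi-\mathrm E_{P_i}\Phi\|\le\nu\sqrt\eta .$$
So the means under $P_1$ and $P_2$ differ by at most $4\nu\sqrt\eta$.

For our samples, $\eta\le CMN^{-5}\le CN^{-3}$. Thus Eq. 14 implies Eq. 5. Adding the two variances to the square of Eq. 5 gives Eq. 6. This proves Theorem 6. $\blacksquare$

*Proof of Corollary 7.* Apply Theorem 6 to the embedding that defines $d$, with $M=N^2$ and $\nu=2/N$. Eq. 6 gives $\mathrm E\,d(D_p,D_q)\le C\log^{3/2}N/N$. The triangle inequality bounds $d(p,q)$ by this quantity plus $2/N$. $\blacksquare$

### A.6 Proofs of the Results in Section 3.1

**Lemma 14.** *For integer features there is a number $W\ge1$, with $\log W\le CN\log(4NB)$, that has the following property. Consider a polyhedron of vectors $w$ defined by constraints $w^Tx(\omega)\le b$ or $w^Tx(\omega)\ge b$, each with $|b|\le1$. Every nonempty face of this polyhedron contains a vector of norm at most $W$.*

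*Proof.* Write $w^Tx=v^T(1,S)$, using the unscaled integer features. Every nonempty face contains a minimal face, which is the solution set of a subsystem of the constraints taken as equalities. Choose a maximal nonsingular square submatrix of this subsystem and set the other coordinates of $v$ to zero. The determinant is a nonzero integer, so Cramer's rule gives $|v_i|\le n!B^n$. Finally, $\|w\|\le\sqrt{2N}B\|v\|$. $\blacksquare$

*Proof of Theorem 8.* Let $q$ be a tilt of $p$, and put $f_0=\log(q/p)$ on their support. Impose $w^Tx\ge1$ where $f_0\ge1$, impose $w^Tx\le-1$ where $f_0\le-1$, and impose $w^Tx=f_0$ on the rest of the support. This system is feasible. Lemma 14 gives a solution satisfying Eq. 10, which is all that the proof of Theorem 4 used.

Every maximum entropy distribution on a finite set is a limit of tilts of the uniform distribution (Csiszár and Shields, 2004, Chapter 3). Any two such tilts are tilts of each other. By Theorem 3, $d_{RM}$ is continuous, so the inequality passes to the limit. $\blacksquare$

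*Proof of Theorem 9.* The number $1-\tau$ is the maximum of $\frac12\sum(a+b)$ subject to $0\le a\le p$, $0\le b\le q$ and $\sum(a-b)x=0$. Linear programming duality gives
$$1-\tau=\min_{f=w^Tx}\ \tfrac12\big(\mathrm E_p(1+f)_++\mathrm E_q(1-f)_+\big).$$
Draw $\omega$ from $p$ or from $q$, with equal probabilities. Put $Z=-f(\omega)$ in the first case and $Z=f(\omega)$ in the second. The identity becomes $\tau=\max_w\mathrm E\min(Z,1)$. The objective is affine on each closed cell of the arrangement of hyperplanes $w^Tx(\omega)=\pm1$. By Lemma 14 we can therefore fix a maximiser with $\|w\|\le W$.

Choose $j$ with $\tau/4<2^{-j}\le\tau/2$. Let $k$ be the least positive integer with $2^k\ge2\log(8W^2/\tau^2)$. We show that $h_{jk}\ge c\tau$. This suffices, because $\lambda_{jk}\ge c\tau/(NL)$, $j\le C\log(2/\tau)$ and $k\le C\log L$.

By Eq. 9 we may assume that $\delta(Q_p,Q_q)\le1$. Put $\rho=\rho_{Q_p}$, $u=u_{Q_p}$ and $\sigma^2=w^TQ_pw$. Then $\|u\|^2\le e\|u_{Q_q}\|^2$. Applying Lemma 1(1) to both $p$ and $q$ gives
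$$\mathrm E(1-1/\rho)\le\mathrm E\|u\|^2\le4nt\le\tau/2 .$$
Let $A=\mathrm E[(Z-1)_+/\rho]$. Since $\min(Z,1)/\rho\ge\min(Z,1)-(1-1/\rho)$, we get
$$\beta\sigma\ge2\,\mathrm E[Z/\rho]\ge\tau+2A .$$
As $\beta\le2$, we have $\sigma\ge\tau/2$, so Lemma 1(3) applies.

The negative part of $Z$ satisfies $\mathrm EZ_-=\mathrm E\min(Z_+,1)-\tau\le1$. Hence $\mathrm E[|Z|/\rho]\le2+A$. Since $|f|/\rho\le\sigma$,
$$t\sigma^2/4\le\mathrm E_p[f^2/\rho^2]\le2\sigma(2+A).$$
Combining the last two displays,
$$\frac\beta t\ge\frac{\tau+2A}{8(2+A)}\ge\frac\tau{16}.$$
Lemma 12 now gives $h_{jk}\ge c\tau$. $\blacksquare$

### A.7 Proof of Theorem 10

**The first case.** Applying $d\le d_{TV}$ to point masses shows that the range of $\phi$ has diameter at most one. Put $\psi(\omega)=(1,\phi(\omega)-\phi(0))$, so that $\|\psi\|^2\le2$.

Let $U=2^{\lceil K/2\rceil}$, and choose $w$ uniformly from $\{1,\dots,U\}^K$. For each integer $r$, let $\Omega_r=\{\omega:w^T\omega=r\}$, let $n_r=|\Omega_r|$, and let $v_r=\sum_{\omega\in\Omega_r}\psi(\omega)$. Writing $Z=w^T(\omega-\omega')$, we have
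$$\sum_r\|v_r-v_{r+1}\|^2=\sum_{\omega,\omega'}\langle\psi(\omega),\psi(\omega')\rangle\big(2\cdot\mathbf 1_{Z=0}-\mathbf 1_{Z=1}-\mathbf 1_{Z=-1}\big).$$

Suppose that $\omega$ and $\omega'$ differ in at least two places. Then $Z$ is the sum of two independent uniform variables on intervals of $U$ integers and a further independent variable. The probabilities of consecutive values of $Z$ therefore differ by at most $U^{-2}$. Such a pair contributes at most $4U^{-2}$ in expectation. Each of the other $(K+1)2^K$ pairs contributes at most $4$. So we can fix $w$ for which the sum is at most $4(K+2)2^K$.

On the other hand, $\sum_rn_r^2\ge4^K/(KU+1)$. Hence some $r$ with $n_r>0$ satisfies $\|v_r-v_{r+1}\|\le\eta n_r$, where $\eta=CK2^{-K/4}$. If $\eta\ge1$, any two distinct point masses prove the claim. Otherwise the first coordinate gives $|n_r-n_{r+1}|\le\eta n_r$, so $n_{r+1}>0$ and
$$\|v_r/n_r-v_{r+1}/n_{r+1}\|\le(1+\sqrt2)\eta .$$

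Let $p$ and $q$ be uniform on $\Omega_r$ and $\Omega_{r+1}$. Any distribution with the same frequencies as $p$ for itemsets of size at most two has $\mathrm E(w^T\omega-r)^2=0$. It is thus supported on $\Omega_r$, so $p$ has maximum entropy. The same holds for $q$.

**The second case.** On the span of the differences $\phi(\omega)-\phi(\omega')$, define the norm
$$\|\theta\|_*=\min\Big\{\tfrac12\|y\|_1:\ \sum_\omega y(\omega)=0,\ \sum_\omega y(\omega)\phi(\omega)=\theta\Big\}.$$
We claim that $d(p,q)\le\|\mathrm E_q\phi-\mathrm E_p\phi\|_*$.

By continuity we may assume that $p$ and $q$ are strictly positive. Let $y$ attain the minimum, and put $p_i=p+(i/\ell)(q-p)$ for $0\le i\le\ell$. For large $\ell$ and each $i<\ell$, the vector $p_i+y/\ell$ is a distribution with the same mean of $\phi$ as $p_{i+1}$. Hence $d(p_i,p_{i+1})\le\|y\|_1/(2\ell)$. Summing over $i$ proves the claim.

By John's theorem there is a Euclidean norm $|\cdot|$ with $|\theta|\le\|\theta\|_*\le\sqrt m\,|\theta|$. The pseudometric $|\mathrm E_p\phi-\mathrm E_q\phi|$ is at most $d_{TV}$ and at least $d/\sqrt m$. Applying the first case to it completes the proof. $\blacksquare$
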